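# A COUNTING PROOF OF THE BEAT THE WINNER REGRET BOUND

Claude

*Autonomous unpublished manuscript*

Two of $n$ arms are selected at each stage to play a game, and one unknown arm wins each of its games with probability at least $p>1/2$. Peköz, Ross and Zhang bounded the expected number of games played without this arm under their Beat the Winner rule. We prove their theorem by charging the missed games to the rounds that the best arm loses. The argument consists of two counts and one series, and it gives the smaller bound $(n-2)^2+3(n-2)(1-p)/(2p-1)^4$. We also give a short proof of their bound for the rule WS-W.

**Keywords:** applied probability, dueling bandits, weak regret

## 1. INTRODUCTION

In a dueling bandit problem, a learner repeatedly picks two of $n$ arms and is told which of them wins a game between the two. Suppose that some unknown arm $i^*$ wins each of its games with probability at least $p>1/2$. The cumulative weak regret $X$ is the number of games, over an infinite horizon, in which $i^*$ does not take part.

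Peköz *et al.* [4] introduced the rule Beat the Winner (BTW). Their main result, Theorem 2.2 of [4], is that under this rule

$$E[X]\le (n-2)^2+e^{-a^2}\bigl(2K^3+(2n-5)K^2\bigr), \tag{1.1}$$

where $a=2p-1$ and $K=1/(1-e^{-a^2})$. Their proof, the only one known to us, applies Chernoff's bound to each round and then studies the last round $R$ that $i^*$ loses. It estimates the tail of $R$, deduces bounds on the first and second moments of $R$, and inserts these into $X\le (R+n-2)^2$.

In Section 2.1 we dispense with $R$, its tail and both of its moments. We observe instead that, beyond the first $n-2$ rounds, a loss in round $k$ costs at most $3(n-2)k$ games, so linearity of expectation finishes the proof. A count of outcomes takes the place of Chernoff's bound. The result implies (1.1) for all $n$ and $p$. For fixed $n\ge3$ it also lowers the order of the bound from $a^{-6}$ to $a^{-4}$, which Section 2.2 shows is the correct order for BTW. Section 2.3, which is not needed for the main result, reproves the other theorem of [4], concerning the rule WS-W.

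Dueling bandits go back to Yue and Joachims [8], and WS-W is due to Chen and Frazier [1]. Later work has obtained smaller regret by changing the policy. Kolpaczki *et al.* [3] proved an $O(a^{-2}n\log n)$ bound for a variant of BTW that resets its round lengths and chooses them using $a$. Saad *et al.* [5] and Wang and Ding [7] gave other policies whose weak regret is linear in $n$. Our concern is the original rule. From [4] we keep the comparison of a round with independent trials, and the elementary facts about round lengths and waiting times. The count in Lemma 2.1 is a standard way of bounding the error of a majority vote; see the amplification lemma in Sipser [6, Section 10.2].

## 2. WEAK REGRET: CHARGING GAMES TO LOSSES

There are $n\ge2$ arms. Whenever $i^*$ plays a game, its conditional probability of winning, given everything that has happened so far, is at least $p\in(1/2,1]$. Until Section 2.3, no assumption is made about games between the other arms. We write

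$$q=1-p,\qquad a=2p-1,\qquad m=n-2,$$

so that $4pq=1-a^2$. We use the convention $0^0=1$.

### 2.1. The Bound for Beat the Winner

*Beat the Winner Rule* ([4])

- Line up the arms in random order.
- In round $k=1,2,\ldots$, the first two arms in line play each other until one of them has $k$ wins.
- That arm remains at the front, and its opponent, the loser of the round, moves to the back.

Let $L_k$ be the event that $i^*$ plays in round $k$ and loses it.

LEMMA 2.1: *For every $k\ge1$,*

$$P(L_k)\le q(4pq)^{k-1}.$$

PROOF: Generate the games of $i^*$ in round $k$, if any, from fresh independent uniform $(0,1)$ variables $U_1,\ldots,U_{2k-1}$, letting $i^*$ win game $t$ when $U_t$ is at most its conditional winning probability. Call $t$ a failure if $U_t>p$. Then $L_k$ requires at least $k$ failures. By symmetry, half of the $2^{2k-1}$ patterns of successes and failures have this property, and each of these has probability at most $q^kp^{k-1}$ because $q<p$. Hence $P(L_k)\le4^{k-1}q^kp^{k-1}$. ■

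THEOREM 2.2: *Under BTW,*

$$E[X]\le (n-2)^2+\frac{3(n-2)(1-p)}{(2p-1)^4}. \tag{2.1}$$

*In particular, (1.1) holds.*

PROOF: Round $j$ has at most $2j-1=j^2-(j-1)^2$ games, so the first $m$ rounds have at most $m^2$ games in all.

A waiting arm advances one place per round, and so waits at most $m$ rounds at a time. Thus, if $i^*$ misses a round $j>m$, it lost one of the preceding $m$ rounds. Charge the games of round $j$ to that loss. A loss in round $k$ is charged only for rounds $j$ with $\max(k,m)<j\le k+m$, and these contain at most

$$(k+m)^2-\max(k,m)^2=2km+\min(k,m)^2\le3km$$

games. Therefore

$$X\le m^2+3m\sum_{k\ge1}k\,\mathbf 1_{L_k}.$$

Taking expectations and using Lemma 2.1 gives

$$E[X]\le m^2+3mq\sum_{k\ge1}k(1-a^2)^{k-1}=m^2+\frac{3mq}{a^4},$$

which is (2.1).

To obtain (1.1), note that $2q\le4pq=1-a^2\le e^{-a^2}$, where the last inequality also gives $K\ge a^{-2}\ge1$. Hence

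$$\frac{3mq}{a^4}\le\frac{3m}{2}\,e^{-a^2}K^2<(2K+2m-1)\,e^{-a^2}K^2=e^{-a^2}\bigl(2K^3+(2n-5)K^2\bigr).\qquad ■$$

### 2.2. Comparison of the Bounds

The inequality $X\le(R+m)^2$ of [4] counts every game through round $R+m$, including those in which $i^*$ plays. After round $m$, the argument above counts only rounds that $i^*$ misses, and no term of order $K^3$ arises. For example, when $n=10$ and $p=0.55$, the bound (1.1) is about $2.16\times10^6$, whereas (2.1) equals $108{,}064$.

The exponent $4$ in (2.1) cannot be lowered. To see this, fix $n\ge3$, let $i^*$ win each game with conditional probability exactly $p$, and consider the rounds $k$ with $a^{-2}\le k\le2a^{-2}$. Since $i^*$ never misses $n-1$ consecutive rounds, it plays in at least $\lfloor a^{-2}/(n-1)\rfloor$ of them. Given that it plays in round $k$, its chance of losing is the probability that a binomial $(2k-1,q)$ variable exceeds $k-1/2$. This threshold lies

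$$a\sqrt{\frac{2k-1}{1-a^2}}\le\frac{2}{\sqrt{1-a^2}}$$

standard deviations above the mean. By the central limit theorem, the chance of losing is therefore at least $0.02$ for all these $k$ once $a$ is small. After each such loss, $i^*$ misses round $k+1$, which has more than $a^{-2}$ games. So, for all sufficiently small $a$,

$$E[X]\ge0.02\,a^{-2}\left\lfloor\frac{a^{-2}}{n-1}\right\rfloor.$$

### 2.3. The Bound for WS-W

We now suppose, as in the analyses of WS-W in [1] and [4], that arm $i$ beats arm $j$ with a fixed probability $p_{i,j}$, independently of the past. The value $p_{i,j}=1/2$ is allowed when neither arm is $i^*$.

The score of an arm is its number of games won less its number of games lost. Round $k\ge1$ of WS-W starts with one arm, the incumbent, at score $(n-1)(k-1)$ and all others at $-(k-1)$. (The first incumbent is chosen at random.) The other $n-1$ arms challenge one at a time, in random order. Each match lasts until one of the two scores reaches $-k$, and the surviving arm is the incumbent of the next match.

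The following lemma is a slight sharpening of Lemma 2.5 of [4]. It is proved in the Appendix.

LEMMA 2.3: *A gambler starts with fortune $1$, makes independent unit bets with winning probability $u\in[0,1]$, and stops at fortune $0$ or $M\ge2$. The expected number of bets is at most $2(M-1)$.*

The next result is Theorem 2.6 of [4], which is stated there for $n+1$ arms. As in [1], we add up the regret match by match, using a geometric bound on the chance that $i^*$ is absent. Reading that bound from the score of $i^*$ makes Lemmas 2.3 and 2.4 of [4] unnecessary.

THEOREM 2.4: *Under WS-W with $n$ arms,*

$$E[X]\le\frac{2p^2}{(2p-1)^2}\,n(n-1).$$

PROOF: Fix one of the $n-1$ matches of round $k$, and define the fortune of an arm to be its score plus $k$. The fortunes are nonnegative and sum to $nk$, and the challenger starts with fortune $1$. By Lemma 2.3, the expected length of the match, given the past and its two players, is at most $2nk$.

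When the match begins, every arm except the incumbent has score at most $-(k-1)$. So $i^*$ can be absent only if its score has reached $-(k-1)$. Generating the games of $i^*$ from uniforms, as in Lemma 2.1, shows that its score, indexed by its own games, is never below a simple random walk that starts at $0$ and steps up with probability $p$. That walk ever reaches $-(k-1)$ with probability $(q/p)^{k-1}$ [2, Section XIV.2]. Hence

$$E[X]\le\sum_{k\ge1}(n-1)\,2nk\,(q/p)^{k-1}=\frac{2p^2}{(2p-1)^2}\,n(n-1).\qquad ■$$

## APPENDIX

PROOF OF LEMMA 2.3: Let $D$ be the expected number of bets. Clearly $D=1$ if $u=0$, and $D=M-1$ if $u=1$. For $0<u<1$, put $\rho=(1-u)/u$ and $s_j=1+\rho+\cdots+\rho^{j-1}$. The classical duration formula [2, Section XIV.3] gives $D=M-1$ if $u=1/2$, and otherwise

$$D=\frac{M/s_M-1}{2u-1}.$$

Since $M-s_M=(1-\rho)\sum_{j=1}^{M-1}s_j$ and $2u-1=(1-\rho)/(1+\rho)$, this becomes

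$$D=\sum_{j=1}^{M-1}\frac{s_j+\rho s_j}{s_M}.$$

For $j<M$, both $s_j$ and $\rho s_j$ are at most $s_M$, so $D\le2(M-1)$. ■
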